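\documentclass[journal,onecolumn,10pt]{IEEEtran}

\usepackage{amsmath,amssymb,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Fb}{\bar F}
\newcommand{\step}[1]{\smallskip\par\noindent\textit{#1}}

\begin{document}

\title{Age-Optimal Intermittent Sensing and Transmission Beyond Renewal Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Ozel's intermittent status updating model, in which a batteryless node spends each Poisson energy arrival at once, either to sense a new packet or to send the stored one. A constant threshold on the packet's age is known to minimize average peak age of information (AoI). We treat the time average of a nondecreasing age penalty and the average of a convex nondecreasing peak penalty, under growth, moment and nondegeneracy conditions. The channel may erase packets, with perfect feedback. We prove that a threshold which is a \textit{nondecreasing function of the receiver's age} is optimal among all causal policies with finite mean inter-delivery times. For average AoI, this function stays within a bounded distance of a line of explicit slope, and no renewal policy is optimal. For average AoI without erasures and with finite second moments, we show that the best constant threshold loses a worst-case factor of exactly $2$, and the best hybrid waiting and thresholding rule a worst-case factor of exactly $(1+\sqrt5)/2$. In the same setting, an explicit rule comes within one mean sensing-plus-recharge time of the optimum.
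\end{abstract}

\section{Introduction}

This paper is concerned with the intermittent status updating problem of Ozel \cite{ozel}. A node without energy storage performs one non-preemptive operation per recharge. When power returns, the stored packet has aged by a random amount, and the node must choose between sending it and sensing again. The main theorem of \cite{ozel} states that, among renewal policies, average peak age of information (AoI) is minimized by sending the first packet whose age is below a constant. A remark there explains that memory of earlier deliveries does not help for this metric. Minimization of average AoI is left open in \cite{ozel}, which anticipates a time-dependent rule and proposes hybrid waiting and thresholding rules without a performance guarantee. Ozel and Rafiee \cite{ozelrafiee} extend the constant threshold theorem to erasures with feedback and a deterministic transmission time, again for average peak AoI.

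Threshold policies appear in several neighboring models. References \cite{sun,suncyr} determine how long to wait before sampling when every sample is sent. With preemptive service, a fixed threshold minimizes average peak AoI \cite{champati}. For nondecreasing penalties, Li, \.{I}nce and Uysal \cite{li} obtain optimal preemption policies from solutions of optimality equations, whose existence is a hypothesis of their theorems. Their thresholds are constant for exponential service, and they exhibit dependence on the receiver's age numerically for other distributions. In slotted time, \cite{gong,banerjee} establish two-threshold structures for sampling and retransmission, and \cite{soleymani} establishes a monotone switching curve between sensing and communication. These results do not cover non-preemptive sensing and transmission with general random durations.

Our work builds on \cite{ozel,ozelrafiee}. Theorem \ref{thm1} replaces their constant threshold by a nondecreasing function of the receiver's age. Under conditions (A1) and (A2) below, this policy is optimal over all causal policies with finite mean inter-delivery times. The result holds for time-average and for peak penalties, and for every erasure probability below one with perfect feedback. The earlier constant thresholds correspond to the linear peak penalty. For average AoI with finite second moments, Theorem \ref{thm2} gives the asymptotic slope of the threshold and shows that no renewal policy is optimal. If, in addition, there are no erasures, Theorem \ref{thm3} determines the exact worst-case loss of the threshold and hybrid rules of \cite{ozel}, and Theorem \ref{thm4} gives an explicit rule with an additive guarantee.

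We use fractional programming \cite{dinkelbach}, vanishing discounts \cite{hl} and an envelope argument \cite{milgrom}, all of which are standard. The step specific to this model is a coupling of two copies of the node, which proves that the threshold is monotone even when packets are retransmitted.

\section{System Model}

Sensing takes a time $C$ and a transmission takes a time $T$, each with a general distribution. Every operation is followed by a power outage $I$, which is exponential with rate $\lambda$. Energy is used as soon as it arrives, and operations are never preempted. A packet ages from the start of its sensing. Each transmission is erased with probability $\varepsilon\in[0,1)$, and the node learns the outcome before its next decision. All durations and erasures are independent. The model of \cite{ozel} has $\varepsilon=0$.

The first energy arrival after a delivery is used for sensing. At every other arrival, the node holds a packet of age $a$ while the AoI at the receiver is $d$. It either transmits this packet, or discards it and senses a new one. We write
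\[
A=C+I,\qquad B=T+I,\qquad m=\E[A],\qquad b=\E[B],\qquad \tau=\E[T],
\]
with independent outages in $A$ and $B$. Let $Z$ be the system time of a packet that is never discarded. It is the sum of $A$, one copy of $B$ for each erasure, and a final $T$.

Cycle $i$ is the interval between deliveries $i-1$ and $i$. It has length $Y_i$, contains $N_i$ sensing operations, and delivers a packet with system time $S_i\le Y_i$. We start just after a delivery, with $S_0=0$. In cycle $i$ the AoI grows from $S_{i-1}$ to $S_{i-1}+Y_i$.

A \textbf{causal policy} may use the entire past and independent randomization. We require only that $\E[Y_i]<\infty$ for every $i$. A \textbf{renewal policy}, as in \cite{ozel}, applies the same rule in every cycle and uses only the observations and randomization of that cycle.

Let $p:[0,\infty)\to[0,\infty)$ be nondecreasing and not identically zero. Put $F(x)=\int_0^xp(v)\,dv$ and $\Fb=1+F$. For $\chi\in\{0,1\}$, define
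\[
c(s,y)=F(s+y)-\chi F(s),\qquad u(y)=\chi y+1-\chi .
\]
With $c_i=c(S_{i-1},Y_i)$ and $u_i=u(Y_i)$, the cost of a policy is a ratio of expected totals, as in \cite{sun}:
\begin{align}\label{cost}
J=\limsup_{n\to\infty}\frac{\sum_{i=1}^n\E[c_i]}{\sum_{i=1}^n\E[u_i]} .
\end{align}
For $\chi=1$ this is the time average of the penalty $p$, and $p(x)=x$ gives average AoI. For $\chi=0$ it is the average of the convex penalty $F$ over the peaks, and $p\equiv1$ gives average peak AoI. For renewal policies these two cases agree with the metrics of \cite{ozel}. In particular, the average AoI of a renewal policy is
\begin{align}\label{renew}
J=\frac{\E[Y^2]}{2\E[Y]}+\E[S].
\end{align}

Let $J_0$ be the cost of the policy that never discards. Throughout, $K$ denotes a finite constant that depends only on the model and the penalty and may change from line to line. We assume the following.
\begin{itemize}
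\item[] (A1) $\Fb(x+y)\le K\Fb(x)\Fb(y)$ for all $x,y\ge0$, and $\E[F(Z)]<\infty$.
\item[] (A2) If $\chi=1$, then $J_0<\sup_x p(x)$.
\end{itemize}
The inequality in (A1) holds for powers, exponentials and all bounded $p$. Condition (A1) implies $J_0<\infty$, so (A2) is automatic for unbounded $p$. For average peak AoI, the two conditions say that $C$ and $T$ have finite means. For average AoI, they say that $C$ and $T$ have finite second moments.

\section{Age Penalty Minimization}

In this section we minimize (\ref{cost}) over causal policies. A \textit{cycle rule} is a causal, possibly randomized, rule for a single cycle with $\E[F(Y)]<\infty$. We first record three estimates.

By convexity, $c(s,y)$ is nondecreasing in $s$, so $c(s,y)\ge F(y)$. Since $F(y)/y\to\sup p>0$, we have $y\le K\Fb(y)$. Using (A2) when $\chi=1$, there is an $\eta>0$ such that
\begin{align}\label{coer}
c(s,y)-\rho u(y)\ge F(y)-J_0u(y)\ge \eta\Fb(y)-K,\qquad 0\le\rho\le J_0 .
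\end{align}
Convexity and (A1) also give, for $|\delta|\le1$ and $x,x+\delta\ge0$,
\begin{align}\label{lip}
|F(x+\delta)-F(x)|\le|\delta|F(x+2)\le K|\delta|\Fb(x).
\end{align}

For the third estimate, assign to each packet of a cycle its own durations and erasures in advance. Let $Z_k$ be the system time that packet $k$ would have if it were never discarded. Then $S=Z_N$, and the event $\{N\ge k\}$ is independent of the variables of packet $k$. Hence $m\E[N]\le\E[Y]$, and $\E[\psi(S)]\le\E[N]\E[\psi(Z)]$ for every Borel $\psi\ge0$. As $Z$ has a density, $S$ has no atoms. Moreover, for a function $\zeta$ that does not depend on the cycle rule,
\begin{align}\label{tail}
\E[\Fb(S)\mathbf 1\{S>R\}]\le\zeta(R)\,\E[\Fb(Y)],\qquad \lim_{R\to\infty}\zeta(R)=0 .
\end{align}

Our main result is the following.

\begin{Theorem}\label{thm1}
Let $0\le\varepsilon<1$ and $\chi\in\{0,1\}$, and assume (A1) and (A2). There is a nondecreasing function $\theta:[0,\infty)\to[0,\infty]$ such that the policy
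\[
\text{transmit the stored packet if and only if } a<\theta(d)
\]
minimizes $J$ over all causal policies.
\end{Theorem}

\begin{Proof}
Each value function below is an infimum of functions that are continuous in the initial ages, one for each rule. Their continuity follows from (A1) and dominated convergence. Such an infimum is upper semicontinuous, and by Lindel\"of's theorem a countable subfamily has the same infimum. Nearly optimal continuations can therefore be chosen measurably, which justifies the dynamic programming equations that we use.

\step{Step 1: The optimality equation.}
We construct $\rho\in[0,J_0]$ and a continuous nondecreasing function $w$, with $w(0)=0$ and $w\le K\Fb$, such that
\begin{align}\label{acoe}
w(s)=\inf\E[c(s,Y)-\rho u(Y)+w(S)],\qquad s\ge0,
\end{align}
where the infimum is over cycle rules.

Fix $\gamma\in(0,1)$. Let $\rho_\gamma$ be the infimum of $\E[\sum_i\gamma^{i-1}c_i]/\E[\sum_i\gamma^{i-1}u_i]$ over policies with a finite numerator. Never discarding shows that $\rho_\gamma\le J_0$. Let $v_\gamma(s)$ be the infimum of $\E[\sum_i\gamma^{i-1}(c_i-\rho_\gamma u_i)]$ when $S_0=s$. By (\ref{coer}), only policies with a finite numerator matter here, so $v_\gamma(0)\ge0$. Take a minimizing sequence for $\rho_\gamma$ whose ratios are at most $J_0$. Applying (\ref{coer}) with $\rho$ equal to each ratio shows that the denominators are bounded. Hence $v_\gamma(0)=0$.

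For a fixed policy, $s$ enters the cost only through $c(s,Y_1)$. Thus $v_\gamma$ is nondecreasing and nonnegative, and
\begin{align}\label{dcoe}
v_\gamma(s)=\inf\E[c(s,Y)-\rho_\gamma u(Y)+\gamma v_\gamma(S)].
\end{align}
Since $v_\gamma\ge0$, (\ref{coer}) shows that a policy within $1$ of optimal at $s$ has $\E[\Fb(Y_1)]\le K(1+v_\gamma(s))$. Take such a policy for the initial age $0$ and use it at $s$. This gives
\[
v_\gamma(s)\le1+\E[F(s+Y_1)]\le K\Fb(s).
\]
Next use nearly optimal policies for $s$ at $s+\delta$, where $0\le\delta\le1$. By (\ref{lip}) and (A1),
\[
0\le v_\gamma(s+\delta)-v_\gamma(s)\le K\delta\Fb(s)^2 .
\]
The constants do not depend on $\gamma$. By the Arzel\`a--Ascoli theorem, along some sequence $\gamma\uparrow1$ we have $\rho_\gamma\to\rho$ and $v_\gamma\to w$ locally uniformly.

Fix $s$. By (\ref{coer}), the infima on the right of (\ref{acoe}) and (\ref{dcoe}) can all be restricted to rules with $\E[\Fb(Y)]\le M$, for some $M$ independent of $\gamma$. For these rules $\E[u(Y)]$ is bounded, and (\ref{tail}) gives
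\[
\E|\gamma v_\gamma(S)-w(S)|\le\sup_{[0,R]}|\gamma v_\gamma-w|+KM\zeta(R).
\]
The expectations in (\ref{dcoe}) therefore converge uniformly over these rules, which proves (\ref{acoe}).

\step{Step 2: Verification.}
Consider a causal policy. We may assume that every $\E[c_i]$ is finite, since otherwise $J=\infty$. Conditionally on the past, its behavior in cycle $i$ is a cycle rule. Hence (\ref{acoe}) gives $\E[c_i-\rho u_i+w(S_i)]\ge\E[w(S_{i-1})]$, and so
\begin{align}\label{ver}
\sum_{i=1}^n\E[c_i]+\E[w(S_n)]\ge\rho\sum_{i=1}^n\E[u_i].
\end{align}
By (\ref{tail}), $\E[w(S_n)]\le w(R)+K\zeta(R)(1+\sum_{i\le n}\E[c_i])$. Since $\sum_{i\le n}\E[u_i]\to\infty$, we obtain $(1+K\zeta(R))J\ge\rho$. Letting $R\to\infty$ yields $J\ge\rho$.

Now suppose that a policy attains the infimum in (\ref{acoe}) at $s=S_{i-1}$ in every cycle. Induction with (\ref{coer}) shows that all the expectations above are finite, and (\ref{ver}) holds with equality. As $w\ge0$, this policy has $J=\rho$.

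\step{Step 3: Decisions within a cycle.}
Put $f(x)=F(x)-\chi\rho x$, so that
\[
c(s,y)-\rho u(y)=f(s+y)-\chi f(s)-(1-\chi)\rho .
\]
Let $Y'$ be the time remaining until the next delivery. Let $H(d)$ be the infimum of $\E[f(d+Y')+w(S)]$, over rules with $\E[F(Y')]<\infty$, when sensing starts at receiver age $d$. Let $G(d,a)$ be the same infimum when the transmission of a packet of age $a$ starts instead. We define these for all $d,a\ge0$. By (\ref{coer}), both are at least $\eta\Fb(d)-K$. Never discarding gives $H(d)\le K\Fb(d)$ and $G(d,a)\le K(\Fb(d)+\Fb(a))$. Conditioning on the first operation gives
\begin{align}
H(d)&=\E[\min\{H(d+A),G(d+A,A)\}],\label{eqH}\\
G(d,a)&=(1-\varepsilon)\E[f(d+T)+w(a+T)]+\varepsilon\E[\min\{H(d+B),G(d+B,a+B)\}].\label{eqG}
\end{align}

Define $\Lambda(d,a)=H(d)-G(d,a)$, and consider the rule that transmits exactly when $\Lambda(d,a)>0$. Start it with a sensing operation at receiver age $d$. Let $M_k$ be the value of $\min\{H,G\}$ at its $k$th decision, or $f(d+Y')+w(S)$ if delivery has already occurred. By (\ref{eqH}) and (\ref{eqG}), $\E[M_k]=H(d)$ for all $k$. The $M_k$ are bounded below. If delivery never occurs, the receiver age tends to infinity almost surely, and so does $M_k$. Fatou's lemma now shows that delivery occurs almost surely and that $\E[f(d+Y')+w(S)]\le H(d)$. By (\ref{coer}), $\E[F(Y')]<\infty$, so the rule attains $H(d)$.

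Conditioning on the first outage of a cycle shows that this rule attains the infimum in (\ref{acoe}) for every $s$. By Step 2 it is optimal.

\step{Step 4: The rule is a threshold on $a$.}
Since $\min\{H,G\}=H-\Lambda^+$, equation (\ref{eqG}) becomes
\begin{align}\label{eqL}
\Lambda(d,a)=\Gamma(d,a)+\varepsilon\E[\Lambda^+(d+B,a+B)],
\end{align}
where
\begin{align*}
\Gamma(d,a)&=\Psi(d)-(1-\varepsilon)\E[w(a+T)],\\
\Psi(d)&=H(d)-\varepsilon\E[H(d+B)]-(1-\varepsilon)\E[f(d+T)].
\end{align*}
Let $\Lambda_k$ be the iterates of the right side of (\ref{eqL}), starting from $\Lambda_0=0$. Then
\[
|\Lambda-\Lambda_k|(d,a)\le K(\Fb(d)+\Fb(a))\,\varepsilon^k\E[\Fb(B_1+\dots+B_k)].
\]
This tends to zero, because $\sum_k(1-\varepsilon)\varepsilon^k\E[\Fb(B_1+\dots+B_k)]\le\E[\Fb(Z)]$. Hence $\Lambda$ inherits monotonicity in either variable from $\Gamma$.

As $w$ is nondecreasing, $\Lambda$ is nonincreasing in $a$. It is also lower semicontinuous in $a$. Therefore $\{a:\Lambda(d,a)>0\}=[0,\theta(d))$ for some $\theta(d)\in[0,\infty]$. To prove that $\theta$ is nondecreasing, it suffices to prove that $\Psi$ is.

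\step{Step 5: The derivative of $H$.}
Let $D(d)=d+Y'$ be the next peak when the threshold rule starts sensing at receiver age $d$. By (\ref{coer}), $\E[\Fb(D(d))]\le K\Fb(d)$. Write $f'=p-\chi\rho$ and $g(d)=\E[f'(D(d))]$. Taking the same actions from another initial age $x$ gives
\begin{align}\label{env}
H(x)-H(d)\le\E[f(D(d)+x-d)-f(D(d))].
\end{align}
By (\ref{lip}) and the same inequality with $x$ and $d$ exchanged, $H$ is locally Lipschitz.

The variable $D(d)$ equals one of countably many sums of durations, each of which has a density. So $f$ is almost surely differentiable at $D(d)$, and the right side of (\ref{env}) has derivative $g(d)$ at $x=d$. Both sides vanish at $x=d$. Hence $H'(d)=g(d)$ at every $d>0$ where $H$ is differentiable. Since $g$ and $f'$ are bounded below, Tonelli's theorem gives, for $d<d'$,
\begin{align}\label{psi}
\Psi(d')-\Psi(d)=\int_d^{d'}\big(g(x)-\varepsilon\E[g(x+B)]-(1-\varepsilon)\E[f'(x+T)]\big)\,dx .
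\end{align}

\step{Step 6: A coupling.}
We claim that
\begin{align}\label{key}
g(x)\ge(1-\varepsilon)\E[f'(x+A+T)]+\varepsilon\E[g(x+B)].
\end{align}
Let the $k$th packet use $A_k$. Let transmission $j$ use $T_j$, $B_j$ and the $j$th erasure indicator, whichever packet it carries. Run two copies of the threshold rule with these variables. The first starts sensing at receiver age $x$. The second starts sensing at receiver age $x+B_1$, numbers its packets from $1$, and numbers its transmissions from $2$. Given $B_1$ and the first erasure indicator, its peak has the law of $D(x+B_1)$.

If transmission $1$ succeeds, the peak of the first copy is at least $x+A_1+T_1$.

Suppose instead that the first successful transmission has index $n\ge2$. Let $k_j$ and $k'_j$ be the indices of the packets that the two copies send in transmission $j$, with $k'_1=0$. We show by induction that $k'_j\le k_j$ for $j\le n$. Assume this for all indices below $j$, put $k=k_j$, and suppose that $k'_j>k$. Since $k'_{j-1}\le k_{j-1}\le k$, the second copy discards packet $k$ at receiver age
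\[
x+\sum_{i\le k}A_i+\sum_{l<j}B_l .
\]
The first copy transmits packet $k$ at exactly this receiver age. The packet ages in the first and second copies are then, respectively,
\[
A_k+\sum_{l<j:\,k_l=k}B_l\qquad\text{and}\qquad A_k+\sum_{l<j:\,k'_l=k}B_l .
\]
For $l<j$ we have $k'_l\le k_l\le k$, so $k'_l=k$ implies $k_l=k$. The second age is therefore at most the first. By Step 4 the second copy must also transmit, which is a contradiction.

Both copies deliver in transmission $n$, and $k'_n\le k_n$. So the first peak is at least the second. Since $f'$ is nondecreasing, (\ref{key}) follows. The integrand in (\ref{psi}) is thus nonnegative, and $\Psi$ is nondecreasing.
\end{Proof}

\begin{remark}
For average peak AoI we have $f(x)=x$, $w(s)=s$ and $H(d)=d+H(0)$. Then $\Psi$ is constant, and hence so is $\theta$. This is the structure found in \cite{ozel,ozelrafiee}. If also $\varepsilon=0$, then $G(d,a)=d+a+2\tau$, and (\ref{eqH}) shows that $\theta=H(0)-2\tau$ solves $\E[(\theta-A)^+]=\E[A]$. This is the fixed point equation of \cite[Theorem 1]{ozel}.
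\end{remark}

\subsection{The Case of Average AoI}

For average AoI the optimal threshold is unbounded, and memory of the previous cycle is necessary.

\begin{Theorem}\label{thm2}
Let $\chi=1$, $p(x)=x$ and $0\le\varepsilon<1$, and let $C$ and $T$ have finite second moments. The threshold constructed in Theorem \ref{thm1} satisfies
\[
\sup_{d\ge0}|\theta(d)-\kappa d|<\infty,\qquad \kappa=\frac{(1-\varepsilon)m}{(1-\varepsilon)m+b}.
\]
Moreover, no renewal policy attains the minimum average AoI.
\end{Theorem}

\begin{Proof}
Here $f(d+y)=f(d)+f(y)+dy$, so
\[
H(d)-f(d)=\inf\{d\,\E[Y']+\E[f(Y')+w(S)]\}.
\]
Every rule senses at least once and transmits until the first success. Hence $\E[Y']\ge\E[Z]=m+\tau+\varepsilon b/(1-\varepsilon)$, with equality if it never discards. The term $\E[f(Y')+w(S)]$ is bounded below, so $H(d)=f(d)+d\,\E[Z]+O(1)$. In the same way, (\ref{acoe}) gives $w(s)=\mu s+O(1)$, where $\mu=1/\lambda+\E[Z]=m+b/(1-\varepsilon)$. Substituting, we find, uniformly in $d$ and $a$,
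\[
\Gamma(d,a)=(1-\varepsilon)(md-\mu a)+O(1).
\]
For large enough $K$, we thus have $\Lambda\ge\Gamma>0$ where $md-\mu a>K$, and $\Gamma\le0$ where $md-\mu a\le-K$. The second region is preserved by $(d,a)\mapsto(d+B,a+B)$, because $m<\mu$. So every $\Lambda_k$, and hence $\Lambda$, is nonpositive there. Since $\kappa=m/\mu$, the first claim follows.

By (\ref{psi}) and (\ref{key}), $\Psi(d')-\Psi(d)\ge(1-\varepsilon)m(d'-d)$. By (\ref{eqL}), $\Lambda$ is then strictly increasing in $d$. Let $d^*(a)=\inf\{d:\Lambda(d,a)>0\}$. Then $\Lambda(d,a)$ is negative for $d<d^*(a)$ and positive for $d>d^*(a)$. Also, $d^*(a)-a\to\infty$ because $\kappa<1$.

Suppose that a renewal policy has $J=\rho$, and let $S'$ be an independent copy of its $S$. Then
\[
\E[c(S',Y)-\rho Y+w(S)-w(S')]=0 .
\]
Its cycle rule therefore attains the infimum in (\ref{acoe}) for almost every value of $S'$. As $S'$ has no atoms, it does so for two values $s<s'$. Let $I_0$ be the first outage of the cycle. Since $A_1$ is unbounded and $I_0$ is exponential, the event
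\[
s+I_0+A_1<d^*(A_1)<s'+I_0+A_1
\]
has positive probability. Almost surely on this event, optimality at $s$ requires discarding the first packet, while optimality at $s'$ requires sending it. This is a contradiction.
\end{Proof}

\section{Stopping Rules with Guaranteed Average AoI}

In this section we compare simple rules with the minimum average AoI $\Delta^*$ over causal policies. We work in the model of \cite{ozel}: $\varepsilon=0$, and $C$ and $T$ have finite second moments. Put
\[
r=\frac{\E[A^2]}{2m},\qquad V=\frac{\E[B^2]}2-\frac1{\lambda^2}=\frac{\E[T^2]}2+\frac\tau\lambda .
\]
A \textit{constant threshold rule} sends the first packet with $A<W$, where $W\le\infty$. A \textit{hybrid rule} \cite{ozel} first discards $n_w\ge0$ packets and then applies a constant threshold. A noninteger $n_w$ is realized by randomizing between the two neighboring integers.

Consider a constant threshold with $q=\Pr(A<W)>0$. Let $\bar a=\E[A\mid A<W]\le m$ and $U=A_1+\dots+A_N$. Then $L=\E[U]=m/q$, and the mean cycle length is $y=b+L$. Conditioning on the first packet gives $q\E[U^2]=\E[A^2]+2(m-q\bar a)L$, that is,\footnote{The expression for $\E[Y^2]$ in \cite[Section IV]{ozel} involves the stopping time only through its mean. It is exact for a deterministic stopping time. For a threshold rule it is too small by $L(L+m-2\bar a)$, so we do not use it.}
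\begin{align}\label{U2}
\E[U^2]=2L(r+L-\bar a).
\end{align}
Since $Y$ is distributed as the independent sum $B+U$, (\ref{renew}) yields
\begin{align}\label{Jthr}
J=\tau+L+\frac{\E[B^2]/2+rL+\bar ab}{y}.
\end{align}

\subsection{Worst-Case Loss of Threshold and Hybrid Rules}

Let $\Delta_{\rm th}$ and $\Delta_{\rm hy}$ be the infima of average AoI over constant threshold rules and over hybrid rules.

\begin{Theorem}\label{thm3}
Let $\varepsilon=0$. With suprema over all $\lambda>0$ and all distributions of $C$ and $T$ with finite second moments,
\[
\sup\frac{\Delta_{\rm th}}{\Delta^*}=2,\qquad \sup\frac{\Delta_{\rm hy}}{\Delta^*}=\frac{1+\sqrt5}2 .
\]
For the threshold that minimizes average peak AoI, the corresponding supremum is infinite.
\end{Theorem}

\begin{Proof}
\step{Step 1: Two lower bounds.}
Put $y_0=b+m$. We show that there is an $\ell\ge y_0$ for which both
\begin{align}\label{lb}
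\Delta^*\ge\beta_1:=\tau+m+r\Big(1-\frac b\ell\Big)+\frac{V+\lambda^{-2}}\ell
\qquad\text{and}\qquad
\Delta^*\ge\beta_2:=\frac\ell2+\frac V\ell .
\end{align}
Use the optimal policy of Theorem \ref{thm1}. By Step 2 of its proof, $\sum_{i\le n}\E[c_i]\le\Delta^*\sum_{i\le n}\E[Y_i]$.

Fix $i\ge2$. Write $Y_i=R_i+T_i$, where $R_i=I_0+A_1+\dots+A_{N_i}$ and $T_i$ is independent of all that precedes it. We have $c_i=S_{i-1}Y_i+Y_i^2/2$. From $S_{i-1}\ge T_{i-1}$ and $Y_i\ge I_0+T_i$ we get $\E[S_{i-1}Y_i]\ge\tau(\tau+1/\lambda)$. Also, $\Var(Y_i)\ge\Var(T)$. Therefore
\begin{align}\label{lb2}
\E[c_i]\ge\tfrac12\E[Y_i]^2+V .
\end{align}

Next, let $x_k$ be the receiver age when the $k$th sensing of the cycle starts. Both $x_k$ and $\{N_i\ge k\}$ are determined before $A_k$ is drawn. Integrating the AoI separately over $I_0$, the $A_k$ and $T_i$ gives
\[
\E[c_i]=\frac{\E[S_{i-1}]}\lambda+\frac1{\lambda^2}+m\E\Big[\sum_{k\le N_i}x_k\Big]+rm\E[N_i]+\tau\E[S_{i-1}+R_i]+\frac{\E[T^2]}2 .
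\]
The sum is at least its last term, which is $S_{i-1}+Y_i-S_i$. Furthermore, $\E[S_{i-1}]\ge\tau$, and $m\E[N_i]=\E[Y_i]-b$ by Wald's identity. Hence
\begin{align}\label{lb1}
\E[c_i]\ge(\tau+m)\E[Y_i]+r(\E[Y_i]-b)+V+\lambda^{-2}+m\E[S_{i-1}-S_i].
\end{align}

Let $\ell_n\ge y_0$ be the average of $\E[Y_2],\dots,\E[Y_n]$. By (\ref{lb2}) and Jensen's inequality, $\ell_n^2/2+V\le\Delta^*\ell_n+o(1)$. So $(\ell_n)$ is bounded, and any limit point $\ell$ satisfies $\Delta^*\ge\beta_2$. Also, $\E[S_n]\le(2\E[c_n])^{1/2}=O(\sqrt n)$. Summing (\ref{lb1}) and passing to the same limit gives $\Delta^*\ge\beta_1$.

\step{Step 2: Upper bounds.}
Set $\omega=1$ for constant thresholds and $\omega=1/2$ for hybrid rules. We claim that, for every $y\ge y_0$, the class contains a rule with
\begin{align}\label{ub}
J\le\tau+m+r\Big(1-\frac by\Big)+\frac Vy+\omega y .
\end{align}
For constant thresholds, every $q\in(0,1]$ is available because $A$ has a density. The claim then follows from (\ref{Jthr}), using $\bar ab/y\le m$ and $\lambda^{-2}/y\le b$.

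For hybrid rules, take $W=\infty$ and choose $n_w$ so that $y=b+(n_w+1)m$. Then $N$ is independent of the durations and $\Var(N)\le n_w$. Since $b,m\ge1/\lambda$,
\begin{align*}
\Var(Y)&=\Var(B)+(n_w+1)\Var(A)+m^2\Var(N)\\
&\le\E[B^2]-b^2-m^2+2r(y-b)\le2V+2r(y-b).
\end{align*}
The claim follows from $J=\tau+m+y/2+\Var(Y)/(2y)$.

Let $\alpha>1$ solve $\alpha(\alpha-1)=2\omega$. Thus $\alpha=2$ or $\alpha=(1+\sqrt5)/2$, respectively. If $\ell/\alpha\ge y_0$, then (\ref{ub}) with $y=\ell/\alpha$ gives
\[
J\le\beta_1+(\alpha-1)\beta_2\le\alpha\Delta^* .
\]
If $\ell/\alpha<y_0$, use the rule that never discards, which belongs to both classes. By (\ref{Jthr}),
\[
J_0=\tau+m+r\Big(1-\frac b{y_0}\Big)+\frac{V+\lambda^{-2}+mb}{y_0}.
\]
Here $y_0\le\ell$ and $V/y_0\le\alpha V/\ell$. Since $\lambda^{-2}\le mb\le y_0^2/4$ and $\alpha\ge3/2$,
\[
\frac{mb}{y_0}+\frac1{\lambda^2}\Big(\frac1{y_0}-\frac1\ell\Big)\le\frac{y_0}4+\frac{\ell-y_0}4\le(\alpha-1)\frac\ell2 .
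\]
So again $J_0\le\beta_1+(\alpha-1)\beta_2\le\alpha\Delta^*$.

\step{Step 3: Sharpness.}
Fix $\xi>0$ and let $\delta\downarrow0$. Let $C=1$ with probability $\delta$ and $C=0$ otherwise, and let $\lambda=\delta^{-2}$. Let $T$ have mean $\delta$ and second moment $\xi^2$, for instance with a gamma distribution. Then $m,b\to0$, $r\to1/2$ and $\E[B^2]\to\xi^2$.

Consider the renewal rule that discards all packets up to and including the first one with $C=1$, and sends the next one. Its cycle length is $1+T$ plus a remainder. The remainder consists of one copy of $C$, two outages, and a geometric sum of outages that is exponential with mean $\delta$. Its second moment tends to zero. Hence $\E[Y]\to1$, $\E[Y^2]\to1+\xi^2$ and $\E[S]\to0$. By (\ref{renew}),
\[
\limsup_{\delta\downarrow0}\Delta^*\le\frac{1+\xi^2}2 .
\]

For small $\delta$ and every constant threshold, (\ref{Jthr}) gives
\[
J\ge r-b+y+\frac{\E[B^2]/2-rb}y\ge r-b+\sqrt{2\E[B^2]-4rb}\ \longrightarrow\ \frac12+\sqrt2\,\xi .
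\]
The ratio $(1+2\sqrt2\,\xi)/(1+\xi^2)$ equals $2$ at $\xi=1/\sqrt2$.

In a hybrid rule, the waiting and thresholding phases have independent durations. The first has variance at least $n_w\Var(A)\ge2(r-m)n_wm$. By (\ref{U2}), the second has variance at least $2(r-m)L$. So $\Var(Y)\ge\Var(B)+2(r-m)(y-b)$, where $y=\E[Y]$. For small $\delta$, every hybrid rule therefore has
\[
J\ge\frac y2+\frac{\Var(Y)}{2y}\ge r-m+\sqrt{\Var(B)-2(r-m)b}\ \longrightarrow\ \frac12+\xi .
\]
The ratio $(1+2\xi)/(1+\xi^2)$ equals $(1+\sqrt5)/2$ at $\xi=(\sqrt5-1)/2$.

Finally, the threshold that minimizes average peak AoI depends only on the distribution of $A$. Fix $\lambda$, $\tau>0$ and the distribution of $C$, and let $\E[T^2]\to\infty$. By (\ref{Jthr}), the average AoI of this threshold grows linearly in $V$. On the other hand, (\ref{ub}) with $y=\sqrt V$ gives $\Delta^*=O(\sqrt V)$.
\end{Proof}

\subsection{Proposed Stopping Rule}

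We now give a rule that uses the receiver's age and has a single parameter. It places a threshold on $d-a$, the amount by which the stored packet would reduce the AoI. Thresholds on this quantity are used for random access in \cite{chen}, and the rule is an analog of the waiting policy in \cite{sun}. The stopping argument below is the classical monotone case \cite{crs}.

Let $X_k=B+A_1+\dots+A_k$, with independent summands, and let $\rho_0$ solve
\begin{align}\label{rho0}
\tfrac12\E[X_1^2]-\rho_0(b+m)=m\sum_{k\ge1}\E[(\rho_0-r-X_k)^+].
\end{align}
The left side is positive at zero and decreases linearly. The right side vanishes at zero and is finite, continuous and nondecreasing, since renewal functions are finite. So there is exactly one solution.

\begin{Theorem}\label{thm4}
Let $\varepsilon=0$, and let $C$ and $T$ have finite second moments. Then
\[
\tau+\rho_0\le\Delta^*\le\tau+\rho_0+m .
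\]
The upper bound is the exact average AoI of the rule that transmits if and only if $d-a\ge\rho_0-r$.
\end{Theorem}

\begin{Proof}
Let $N\ge1$ be a stopping time with finite mean. It may use side information that is independent of the future $A_k$. Summing increments gives
\begin{align}\label{stop}
\E[\tfrac12X_N^2-\rho_0X_N]=\E[\tfrac12X_1^2-\rho_0X_1]+m\sum_{k\ge1}\E[(X_k+r-\rho_0)\mathbf 1\{N>k\}]\ge0,
\end{align}
where the inequality follows from (\ref{rho0}). Since $X_k$ is increasing, equality holds for $N^*=\min\{k\ge1:X_k\ge\rho_0-r\}$.

Take any causal policy and $i\ge2$, and write $Y_i=R_i+T_i$ as before. Then $X=T_{i-1}+R_i$ has the form $X_N$, and $\E[X]=\E[Y_i]$. Using $S_{i-1}\ge T_{i-1}$ and (\ref{stop}),
\[
\E[c_i]\ge\E[T_{i-1}Y_i+\tfrac12Y_i^2]=\tfrac12\E[X^2]+\tau\E[Y_i]\ge(\rho_0+\tau)\E[Y_i].
\]
This proves the lower bound.

For the proposed rule, note that $d-a$ is the receiver age when the sensing of the stored packet began. The decision about a packet is thus fixed before its own $A$ is drawn. Hence $S_i$ has the law of $A+T$ and is independent of $\tilde X_i=S_{i-1}+Y_i-S_i$. For $i\ge2$, the successive values of $d-a$ in cycle $i$ start at $S_{i-1}+I_0$ and are distributed as $X_1,X_2,\dots$. So $\tilde X_i$ has the law of $X_{N^*}$, and $\E[\tilde X_i]=\E[Y_i]$. Therefore
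\[
\E[c_i]=\tfrac12\E[(\tilde X_i+S_i)^2-S_{i-1}^2]=\tfrac12\E[\tilde X_i^2]+(m+\tau)\E[\tilde X_i]=(\rho_0+m+\tau)\E[Y_i],
\]
which gives the stated average AoI.
\end{Proof}

\begin{remark}
In the family with binary sensing time from the proof of Theorem \ref{thm3}, $m\to0$ while $\Delta^*\ge\beta_2\ge\sqrt{2V}\to\xi$. The proposed rule is therefore asymptotically optimal on the instances where threshold and hybrid rules approach their worst-case loss.
\end{remark}

\section{Conclusions}

We extended the threshold theorem for intermittent status updating from average peak AoI to time-average and convex peak penalties that satisfy (A1) and (A2). With or without erasures, and with perfect feedback, an optimal causal policy compares the packet's age with a nondecreasing function of the receiver's age. For average AoI, this function is asymptotically linear and no renewal policy is optimal. For average AoI without erasures, the worst-case losses of the best constant threshold and the best hybrid rule are exactly $2$ and $(1+\sqrt5)/2$, and an explicit rule is within $\E[C]+1/\lambda$ of the optimum. In general the optimal threshold is determined through (\ref{acoe}), (\ref{eqH}) and (\ref{eqG}), and we have not obtained it in closed form. The worst-case constants under erasures remain open.

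\end{document}
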